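# Scheduling Arbitrarily Correlated Finite-Alphabet Sources for Timely Inference: The Exact Worst-Case Gap of Efficient Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver infers $M$ time-varying targets from packets sent by $M$ correlated sources. We determine the best worst-case guarantee that an efficient scheduler can offer under arbitrary correlation. The sources take $q$ values, each target is a function of its own source, and the loss lies in $[0,1]$. The answer is the value-of-information curve $\Psi$ of the loss, which satisfies $\Psi(\rho)\le\sqrt{\rho/2}$. If the receiver keeps its packets, polling one random source per slot has mean error at most $\Psi(r\ln q)$ above the best policy that sends $r$ packets per slot. This holds for every $M$ and every source law. If the sources have memory $o(M)$ and the horizon is at least $M$, a randomized Maximum Age First policy attains the same bound asymptotically with only the latest packet of each source. Unless NP = RP, no polynomial-time scheduler improves the bound by a constant, even given the source law and any fixed number of parallel channels. If the law is unknown, improving it takes exponentially many slots, whatever the computing power. For slowly varying targets and a fixed number $N$ of channels, the exact answer becomes $\Psi(r\ln q/N)$.

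## I. Introduction

A monitoring network can rarely deliver every observation that it makes. The receiver must fill in the rest from stale packets and from correlated sources. Age of Information (AoI) measures staleness [2], and for stationary sources the inference error is a function of the ages [1], [3]. Under correlation, this function does not split into one term per source.

Shisher, Tripathi, Chiang, and Brinton [1] asked how to schedule sources with an arbitrary correlation structure. Their Maximum Gain First (MGF) policy has a small guaranteed gap when correlation is weak. Their online variant allows any correlation, but has no optimality guarantee. This leaves the following question:

> ***Without restricting the correlation, how close to optimal can an efficient or learning scheduler be, and how much extra bandwidth closes the gap?***

### A. Outline and Summary of Contributions

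We answer this question for finite alphabets and bounded losses. Gaps are additive and averaged over targets and slots. The reference is the best policy that sends $r$ packets per slot.

- **A guarantee for every correlation structure (Theorem 1).** Uniform polling on one channel, with a receiver that keeps its packets, has gap at most $\Psi(r\ln q)$. A channel faster by the factor $\ln q/(2\varepsilon^2)$ therefore replaces optimal scheduling up to error $\varepsilon$, for every $M$. For sources of memory $o(M)$ and horizons $T\ge M$, the bound holds asymptotically for the latest-packet receiver of [1].

- **A matching lower bound (Theorem 2).** For every loss, every fixed rational $r$, and every fixed number $N$ of channels, no polynomial-time scheduler improves this gap by a constant unless NP = RP. For slowly varying targets, both bounds become $\Psi(r\ln q/N)$. At equal bandwidth $r=N$, no such scheduler has a better worst-case guarantee than sending nothing. The last statement also holds at small fixed ratios $N/M$, the scaling used in [1].

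- **The same curve for learning (Theorem 4).** A scheduler that does not know the source law needs $e^{\Omega(M)}$ slots to improve on the curve. No complexity assumption is needed.

- **Guarantees at equal bandwidth (Corollary 1, Theorem 3).** Suppose that the targets vary slowly and the receiver keeps its packets. Then uniform polling is nearly optimal at most bandwidth scales. If the sources are independent Markov chains given a low-rate common cause, scheduling reduces to a separable AoI problem, however strong the correlation.

### B. Related Works

Guarantees for correlated sources are known for a probabilistic overlap model [4] and for Gaussian random walks, with a factor that depends on the covariance [5]. The role of receiver memory for Wiener sources is studied in [6]. For general functions of the age vector, optimal policies for two sources appear in [1], [7], and [7] gives structural results for more sources. Restless bandits with submodular global rewards are treated in [8]. Hardness results for observation selection appear in [9], [10]. To our knowledge, no earlier work gives matching bounds for arbitrary source laws and losses.

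Several ingredients come from elsewhere. Comparison with a slower optimum is resource augmentation [11]. The curve $\Psi$ is a worst-case, concave version of Stratonovich's value of information [12], and its square-root bound is standard [13]. Our upper bound is a short chain-rule argument, of the kind used in pinning lemmas [14], [15] and in prediction with short memory [16].

Most of the work is in the lower bound. It uses soft covering [17], coset secret sharing [18], composition of sharing schemes [19], and the view of Label Cover as a monotone formula [20]. We combine these while wasting only an arbitrarily small fraction of the bandwidth, which is what makes the bound exact.

## II. System Model

In slot $t=0,\dots,T-1$, source $m$ observes $X_{m,t}\in\mathcal X$, where $|\mathcal X|=q\ge2$. As in [1], its target is determined by its observation: $Y_{m,t}=\varphi_m(X_{m,t})\in\mathcal Y$, where $|\mathcal Y|\le q$. The law of $X=(X_{m,t})$ is arbitrary.

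### A. Communication Model

A source scheduled in slot $t$ sends $X_{m,t}$. The packet arrives in slot $t+1$ with its source index and time stamp. The receiver starts with no packets.

A policy has *rate* $r$ if it schedules at most $\lfloor r(t+1)\rfloor-\lfloor rt\rfloor$ sources in slot $t$. An integer rate $N$ means $N$ channels, and rate $1/C$ means one packet every $C$ slots. A *causal* policy may use the delivered packets and private randomness. A *signal-agnostic* policy does not use packet values.

### B. Inference Model

Let $L:\mathcal Y\times\mathcal A\to[0,1]$ be continuous on a compact action set $\mathcal A$. Following [1], [3], write

$$H_L(Y|Z)=\min_\phi\mathbb E\,L(Y,\phi(Z)),\qquad I_L(Y;W|Z)=H_L(Y|Z)-H_L(Y|W,Z).$$

Without a subscript, $I$ is Shannon information in nats.

The *full-history receiver* holds the set $\mathcal H_t$ of all packets delivered by slot $t$. The *latest-packet receiver* of [1] holds only $\mathcal L_t=(X_{m,t-\Delta_m(t)},\Delta_m(t))_{m=1}^M$, where $\Delta_m(t)$ is the AoI. A source not yet heard from has a blank entry. Both receivers use Bayes predictors, as in [1], and we do not count the cost of computing them.

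## III. Problem Formulation

The mean errors of the two receivers are

$$V(\pi)=\frac1{MT}\sum_{m,t}H_L(Y_{m,t}|\mathcal H_t),\qquad V^{\rm AoI}(\pi)=\frac1{MT}\sum_{m,t}H_L(Y_{m,t}|\mathcal L_t).$$

Let $V_{\rm opt}(r)$ be the minimum of $V$ over causal policies of rate $r$. Let $V^{\rm AoI}_{\rm opt}(r)$ be the minimum of $V^{\rm AoI}$ over signal-agnostic policies of rate $r$. For $r=N$, the latter is the finite-horizon, time-averaged form of the problem in [1].

We have $V\le V^{\rm AoI}$ and $V_{\rm opt}\le V^{\rm AoI}_{\rm opt}$. The upper bounds in Theorem 1 use the stronger reference $V_{\rm opt}$, and the lower bounds use the weaker one.

Two source parameters will appear. The *variation* of the targets is

$$\kappa=\frac1T+\frac1{MT}\sum_{m}\sum_{t=1}^{T-1}\Pr(Y_{m,t}\ne Y_{m,t-1}).$$

The sources have *memory* $\tau$, a positive integer, if

$$I(X_{<s-\tau};X_{\ge s})\le\tau\quad\text{for all }s,$$

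where the subscripts select slots and all sources are included. For example, if this information is at most $Me^{-\tau/\tau_0}$ at every lag $\tau$, the memory is $O(1+\tau_0\ln M)$. Neither parameter limits the correlation across sources.

## IV. An Information-theoretic Interpretation

**Definition 1 (Value-of-information curve).** For $\rho\ge0$, let

$$\Psi(\rho)=\sup\{I_L(Y;W|S):\ I(Y;W|S)\le\rho\},$$

where the supremum is over all finite-valued triples $(S,W,Y)$ with $Y\in\mathcal Y$.

**Lemma 1.** *The following hold.*

*(a) $\Psi$ is nondecreasing, concave, and subadditive, and $\Psi(\rho)\le\sqrt{\rho/2}$.*

*(b) For $\rho\ge\ln q$, $\Psi(\rho)=\Psi_{\max}:=\max_{P_Y}[H_L(Y)-H_L(Y|Y)]$. With either receiver, every policy has error at most $V_{\rm opt}(r)+\Psi_{\max}$.*

*(c) For binary targets and 0–1 loss, $\Psi(\rho)=\frac12-h_b^{-1}(\ln2-\rho)$ for $\rho\le\ln 2$, where $h_b$ is the binary entropy on $[0,\frac12]$.*

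*Proof.* See Appendix A. ∎

The next lemma limits the value of any side information once random packets have been received. Source index $0$ denotes an idle channel use.

**Lemma 2 (Probing).** *Let $G$ be a finite-valued random variable, and fix slots $t_1,\dots,t_n$. Let the random indices $(m_1,\dots,m_n)$ be independent of $(X,G)$. Suppose that, given $m_1,\dots,m_{i-1}$, each source in a set $E_i$ of size at least $(1-\xi)M$ is chosen as $m_i$ with probability at least $\eta/M$. With $Z_i=(m_i,X_{m_i,t_i})$,*

$$\frac1{nM}\sum_{i,m}I_L(Y_{m,t_i};G|Z^{i-1})\le\Psi\!\left(\frac{I(G;Z^n)}{\eta n}\right)+\xi. \tag{1}$$

*Proof.* Given $Z^{i-1}$, the index $m_i$ is independent of $(X,G)$. The chain rule and data processing give

$$I(G;Z^n)=\sum_iI(G;X_{m_i,t_i}|Z^{i-1},m_i)\ge\frac\eta M\sum_i\mathbb E_{z\sim Z^{i-1}}\sum_{m\in E_i}I(G;Y_{m,t_i}|Z^{i-1}=z).$$

Draw $(i,m)$ uniformly and independently. Set $S=(i,m,Z^{i-1})$ and $Y=Y_{m,t_i}$. Let $W=G$ if $m\in E_i$, and let $W$ be constant otherwise. Then $I(Y;W|S)\le I(G;Z^n)/(\eta n)$, so Definition 1 bounds the terms of (1) with $m\in E_i$. The other terms contribute at most $\xi$. ∎

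## V. Design of Scheduling Policy

### A. Scheduling Policy

Neither of our policies uses the source law or the loss.

- **Uniform polling, $\pi^{\rm U}_N$.** In each slot, draw $N$ independent uniform indices and schedule those sources. Repeated draws are wasted.
- **Shuffled round robin, $\pi^{\rm RR}_N$.** Draw one uniformly random ordering of the sources. In each slot, schedule the next $N\le M$ sources cyclically. This is a Maximum Age First policy.

### B. Performance Analysis

Define

$$\Gamma=\min\Big\{\Psi(r\ln q),\ \Psi\Big(\frac{r\ln q}{N}\Big)+\kappa\Big\}.$$

**Theorem 1.** *(a) For every source law and all $M,T,N,r$,*

$$V(\pi^{\rm U}_N)\le V_{\rm opt}(r)+\Gamma.$$

*(b) If the sources have memory $\tau$ and $T\ge M/N$, then*

$$V^{\rm AoI}(\pi^{\rm RR}_N)\le V_{\rm opt}(r)+\Gamma+\big(5+\sqrt{\ln q}\big)\Big(\frac{N\tau}{M}\Big)^{1/3}.$$

*Proof.* See Appendix B. ∎

**Remark 1.** The proof of (a) uses only that the reference delivers one of at most $q^{rT}$ messages. The reference may therefore be an encoder that sees all sources and compresses them jointly at that rate. Polling can also be distributed. If each source transmits with probability $1/M$ on a collision channel, Lemma 2 applies with $\eta=1/e$ and gives the gap $\Psi(e\,r\ln q)$.

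**Example 1.** MGF has no such guarantee. Take 0–1 loss and symmetric binary Markov sources with a small flip probability. Let $M-N\ge2$ sources be copies of one chain, and let the other $N$ be independent. The surrogate penalty of [1] assumes that all other sources are fresh. It is therefore constant in age for the copies and strictly increasing for the rest. The copies have gain index zero and are not served before the last slot, so each has error $1/2$. Yet polling one copy at any fixed rate $r$ tracks all the copies well if flips are rare. The gap of MGF can thus approach $1/2$, however large $N/r$ is.

### C. Optimality of the Curve

An instance is given by a circuit that outputs $X$ from independent finite random inputs with specified rational probabilities. A *polynomial-time scheduler* receives this circuit and runs a causal, possibly randomized, policy $\pi$ in polynomial total time. It has *gap $\gamma$* on a class of instances if $V(\pi)\le V^{\rm AoI}_{\rm opt}(r)+\gamma$ throughout the class.

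**Theorem 2.** *Fix $L$, $q$, and $\varepsilon\in(0,1)$, and assume NP ≠ RP. In (a) and (b), also fix an integer $N\ge1$ and a rational $r>0$.*

*(a) No polynomial-time $N$-channel scheduler has gap $\Psi(r\ln q)-\varepsilon$ on the stationary instances with $T=M$ and memory at most $\varepsilon M$.*

*(b) None has gap $\Psi(r\ln q/N)-\varepsilon$ on those instances that also satisfy $\kappa\le\varepsilon$.*

*(c) Fix an integer $C\ge1$ and a sufficiently small $\alpha>0$ with $1/\alpha$ an integer. No polynomial-time $N$-channel scheduler has gap $\Psi_{\max}-\varepsilon$ on the stationary instances with $N=\alpha M$ and $r=N/C$.*

*Proof.* See Appendices C and D. ∎

Theorems 1 and 2 show that the best efficient worst-case gap is exactly $\Psi(r\ln q)$, and that it tends to $\Psi(r\ln q/N)$ as $\kappa\to0$. A faster channel always helps, whereas parallel channels improve the worst case only under a condition such as slow variation. As $\tau/M\to0$, these conclusions also hold for signal-agnostic policies and latest-packet receivers alone.

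For binary sources, 0–1 loss, and one channel, the threshold speedup $1/r$ for a gap $\varepsilon<1/2$ is

$$\frac{\ln2}{\ln2-h_b(1/2-\varepsilon)}\sim\frac{\ln 2}{2\varepsilon^2}\qquad(\varepsilon\to0).$$

Part (c), with $C=1$, shows that asymptotic optimality at a fixed ratio $N/M$ requires some restriction on the sources.

### D. Guarantees at Equal Bandwidth

For slowly varying targets, one source law cannot be hard at most bandwidths.

**Corollary 1.** *For every source law with $M\ge2$, and $n=\lfloor\log_2M\rfloor$,*

$$\frac1n\sum_{i=0}^{n-1}\Big[V(\pi^{\rm U}_{2^i})-V_{\rm opt}(2^i)\Big]\le\kappa+\frac{2\log_2n+\log_2\ln q+2}{n}.$$

*Proof.* Let $u_i=V(\pi^{\rm U}_{2^i})\in[0,1]$ and $j=\lceil\log_2(n^2\ln q)\rceil$. Theorem 1(a) and Lemma 1(a) give $V_{\rm opt}(2^i)\ge u_{i+j}-\kappa-1/n$. The sum $\sum_{i<n}(u_i-u_{i+j})$ telescopes to at most $j$. ∎

Next, suppose that the sources are independent Markov chains given a finite-valued variable $\Theta$, such as the trajectory of a hidden environment. If $\Theta$ were revealed, a deterministic signal-agnostic schedule would have the separable cost

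$$V^\Theta(\pi)=\frac1{MT}\sum_{m,t}f_{m,t}(\Delta_m(t)),\qquad f_{m,t}(\delta)=H_L(Y_{m,t}|X_{m,t-\delta},\Theta).$$

**Theorem 3.** *In this setting, let $h=I(\Theta;X)/(NT)\in(0,1]$. Let $\pi$ minimize $V^\Theta$ to within $\zeta$ among such $N$-channel schedules. Form $\hat\pi$ by replacing each channel use, independently with probability $h^{1/3}/2$, by a uniform poll. For every signal-agnostic $N$-channel policy $\pi'$,*

$$V(\hat\pi)\le V(\pi')+\zeta+\tfrac32h^{1/3}+\kappa\,\mathbf 1(N>1).$$

*Proof.* See Appendix B. ∎

The loss from decoupling is thus controlled by the information rate of the common cause. That rate can be small even when all sources are identical.

## VI. Online Scheduling with Unknown Source Law

In the online setting of [1], the predictors are given and the scheduler sees the losses of the sources it schedules. Theorem 1 applies unchanged, since its policies use no feedback. Learning cannot improve on it within any subexponential horizon.

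**Theorem 4.** *Fix $L,q,N,r,\varepsilon$ as in Theorem 2(a). There is $c_0>0$ such that, for all large $M$, some finite family of stationary laws of memory at most $\varepsilon M$ has the following property. For every $M\le T\le e^{c_0M}$ and every causal $N$-channel scheduler that knows the family but not its member, some member satisfies*

$$V(\pi)\ge V^{\rm AoI}_{\rm opt}(r)+\Psi(r\ln q)-\varepsilon.$$

*The same holds with $\Psi(r\ln q/N)$ for a family with $\kappa\le\varepsilon$. The scheduler may have unlimited computing power. It may also see all packets and all Bayes predictions under the true law, with ties broken by a fixed rule.*

*Proof.* See Appendix E. ∎

Packets and predictions determine the losses of the scheduled sources, so this feedback includes that of [1].

## VII. Conclusion and Future Work

For finite alphabets, bounded losses, and fixed rates, one curve gives the worst-case gap of both efficient scheduling (assuming NP ≠ RP) and online scheduling. Random polling attains it.

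The hard sources are built from codes, so better guarantees remain possible for particular physical models. We have not determined the gap for latest-packet receivers when the source memory is comparable to $M$, or whether the exponent in Theorem 3 is sharp.

## Appendix A. Proof of Lemma 1

(a) Monotonicity is immediate. Including a selector variable in $S$ gives concavity. Let $\phi$ attain $H_L(Y|W,S)$. Under the law $P_SP_{W|S}P_{Y|S}$, its expected loss is at least $H_L(Y|S)$. Hence $I_L(Y;W|S)$ is at most the total variation distance between that law and $P_{SWY}$. Pinsker's inequality gives $\Psi(\rho)\le\sqrt{\rho/2}$. Concavity and $\Psi(0)=0$ give subadditivity.

(b) Every conditional $L$-entropy of $Y$ lies between $H_L(Y|Y)$ and $H_L(Y)$. This gives both upper bounds. Taking $W=Y$ and constant $S$ attains $\Psi_{\max}$.

(c) Fix a value of $S$. Let $p\le\frac12$ and $p-x$ be the Bayes errors without and with $W$. By Fano's inequality and concavity of $h_b$, the information is at least

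$$h_b(p)-h_b(p-x)\ge\ln2-h_b(\tfrac12-x).$$

The right side is increasing and convex in $x$, so the bound survives averaging over $S$. A uniform bit seen through a binary symmetric channel attains it. ∎

## Appendix B. Proofs of Theorems 1 and 3

**Accounting for delay.** Split time into consecutive windows. List either the first packet of each slot ($N'=1$) or all its packets ($N'=N$). For a listed packet $i$, let $Z^{i-1}$ be the earlier listed packets of its window. Let $\tilde e_t$ be the mean of $H_L(Y_{m,t}|Z^{i-1})$ over $m$ and over the listed packets of slot $t$. Let $e_t$ be the actual mean error in slot $t$.

Our policies choose indices independently of $X$, so revealing those choices does not change $e_t$. In each case below, no packet is overwritten by another packet of the same window.

If $N'=1$, the receiver holds $Z^{i-1}$ in slot $t$, so $e_t\le\tilde e_t$. In general it holds $Z^{i-1}$ in slot $t+1$. Reusing the prediction for $Y_{m,t}$ then gives

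$$e_{t+1}\le\tilde e_t+\frac1M\sum_m\Pr(Y_{m,t+1}\ne Y_{m,t}).$$

Since $e_0\le1$,

$$\frac1T\sum_te_t\le\frac1T\sum_t\tilde e_t+\kappa\,\mathbf 1(N'>1). \tag{2}$$

The two choices of $N'$ give the two terms of $\Gamma$. In Theorem 1 we may assume $r<N'$, by Lemma 1(b). We may also take the optimal reference policy to be deterministic: reveal its randomness to its receiver and fix the best value. Its transcript is then determined by its sequence of packet values.

**Theorem 1(a).** Use one window, and let $G$ be the entire reference transcript. It has at most $q^{rT}$ values, so $I(G;Z^{N'T})\le rT\ln q$. Also, $H_L(Y_{m,t}|Z^{i-1},G)$ is at most the reference's error for $Y_{m,t}$. Lemma 2 with $\eta=1$ and $\xi=0$ yields

$$\frac1T\sum_t\tilde e_t\le V_{\rm opt}(r)+\Psi(r\ln q/N').$$

Now apply (2).

**Theorem 1(b).** Put $x=(N\tau/M)^{1/3}$. The claim is trivial if $x>1/2$. Otherwise use windows of $w=\lceil\tau/x^2\rceil$ slots, so that $Nw/M\le2x\le1$. No source is served twice in a window, and the listed indices form a uniform sample without replacement. Lemma 2 applies with $\eta=1$ and $\xi=2x$.

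For the window $[s,s+w)$, let $G$ be the reference transcript through slot $s+w-1$. Its part before slot $s-\tau$ is a function of $X_{<s-\tau}$. The rest has at most $r(\tau+w)+1$ packets. Therefore

$$\frac{I(G;Z^{N'w})}{N'w}\le\frac{\tau+(r(\tau+w)+1)\ln q}{N'w}\le\frac{r\ln q}{N'}+(1+2\ln q)x^2.$$

By Lemmas 1(a) and 2, the mean of $\tilde e_t$ over the window exceeds the reference's mean error by at most

$$\Psi(r\ln q/N')+x\sqrt{1/2+\ln q}+2x.$$

An incomplete last window contributes at most $w/T\le2x$. Average over the windows and apply (2).

**Theorem 3.** Use one window, with $N'=N$, $G=\Theta$, and $\eta=h^{1/3}/2$. The packet that determines $\Delta_m(t)$ under $\pi$ survives with probability at least $1-\eta$, independently of $(X,\Theta)$. So the mean of $H_L(Y_{m,t}|Z^{i-1},\Theta)$ is at most $V^\Theta(\pi)+\eta$. Lemma 2 adds at most $\Psi(h/\eta)\le h^{1/3}$.

Finally, $V(\pi')\ge\min V^\Theta$. Indeed, given $\Theta$, the latest packet of source $m$ is sufficient for $Y_{m,t}$, and $\pi'$ is a mixture of deterministic schedules. Apply (2). ∎

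## Appendix C. Targets That Are Predictable Only from a Key

Let $\rho=r\ln q$ in case (a) and $\rho=r\ln q/N$ in case (b).

**Lemma 3.** *For every $\epsilon\in(0,1)$ there are integers $n,F,K$ with $\ln K<rF\ln q$, and numbers $H,D\in[0,1]$ with $H-D\ge\Psi(\rho)-\epsilon$, such that the following holds. Some rational joint law of a key in $\{1,\dots,K\}$ and a frame of $n$ targets over $F$ slots has these properties.*

*(i) The frame can be predicted from the key with mean loss at most $D+\epsilon$.*

*(ii) Any causal $N$-channel policy that reads only the frame has mean loss at least $H-2\epsilon$, with any predictors.*

*(iii) In case (b), the targets are constant on consecutive blocks of $b\ge1/\epsilon$ slots, where $b$ divides $F$.*

*Proof.* **Parameters.** The concave function $\Psi$ is continuous at $\rho>0$, and $I$ and $I_L$ are continuous in the joint law. We can therefore choose a rational law of $(S,W,Y)$ with full support such that

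$$\iota:=I(Y;W|S)<\rho,\qquad H-D\ge\Psi(\rho)-\epsilon,$$

where $H=H_L(Y|S)$ and $D=H_L(Y|W,S)$.

In case (a), put $b=n=\nu=1$. In case (b), take $b\ge1/\epsilon$ large, $\nu=Nb+1$, and $n\ge\nu/\epsilon$. In both cases we can fix

$$\nu\iota<R'<R<rb\ln q.$$

**Construction.** A frame has $J$ rows, each lasting $b$ slots, so $F=Jb$. Give the rows types $s_1,\dots,s_J$ in the exact proportions $P_S$. Let $K=\lceil e^{JR}\rceil$. For large $J$ we have $\ln K<rF\ln q$.

Draw a codebook of $K$ arrays $w^{(k)}$ of size $J\times n$, with independent entries $w^{(k)}_{j,i}\sim P_{W|S=s_j}$. Given a uniform key $k$, draw the entries $Y_{j,i}$ independently from $P_{Y|W=w^{(k)}_{j,i},S=s_j}$. Target $i$ equals $Y_{j,i}$ throughout row $j$. This gives (iii).

The mean Bayes loss given the key is an average of $KJn$ independent bounded functions of the codebook entries, with overall mean $D$. Hence (i) holds with probability tending to one as $J\to\infty$.

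**Adaptive readers.** Let $P$ be the resulting law of $(Y_{j,i})$. Let $Q$ be the law with independent entries $Y_{j,i}\sim P_{Y|S=s_j}$. A *reader* visits the rows in order and adaptively reads exactly $\nu$ distinct entries of each. We claim that, with probability tending to one over the codebook, every reader's transcript laws under $P$ and $Q$ are within $\epsilon$ in total variation.

Let $z$ assign values $y_{j,i}$ to some of the entries, and put

$$\Lambda(w,z)=\prod_{(j,i)\text{ assigned}}\frac{P_{Y|W,S}(y_{j,i}|w_{j,i},s_j)}{P_{Y|S}(y_{j,i}|s_j)}.$$

Then $P(z)/Q(z)=K^{-1}\sum_k\Lambda(w^{(k)},z)$. Let $\Lambda'=\Lambda\,\mathbf 1(\Lambda\le e^{JR'})$ and $\mu(z)=\mathbb E_w\Lambda'$. Since $\mathbb E_w\Lambda=1$, we have $\mathbb E_w\Lambda'^2\le e^{JR'}$. A Chernoff bound, using $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives

$$\Pr\Big(\frac1K\sum_k\Lambda'(w^{(k)},z)<\mu(z)-\frac\epsilon2\Big)\le\exp\Big(-\frac{\epsilon^2}{8}e^{J(R-R')}\Big).$$

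There are at most $(q+1)^{Jn}$ assignments $z$. With probability tending to one, all of them satisfy $P(z)\ge(\mu(z)-\epsilon/2)Q(z)$.

For a deterministic reader, summing over its transcripts now gives

$$\sum_z(Q(z)-P(z))^+\le\frac\epsilon2+\sum_zQ(z)(1-\mu(z)).$$

The last sum equals $\Pr(\ln\Lambda>JR')$ when the pairs $(w_{j,i},Y_{j,i})$ are independent with laws $P_{WY|S=s_j}$. In that model each new read is a fresh pair. So $\ln\Lambda$ is a sum of $J\nu$ independent bounded terms with total mean $J\nu\iota<JR'$. The probability tends to zero uniformly over readers. Conditioning on private randomness covers randomized readers.

This proves the claim. Fix $J$ and a codebook satisfying both the claim and (i).

**Property (ii).** Turn a policy and its predictors into a reader as follows. For each row $j$, independently draw a uniform slot $t_j$ of that row and a uniform target $i_j$. Simulate the policy and record its prediction for target $i_j$ in slot $t_j$. Also read $Y_{j,i_j}$, without showing this extra read to the policy. At most $\nu$ distinct entries of the row are read; pad to exactly $\nu$.

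The policy has read entry $(j,i_j)$ before slot $t_j$ with probability at most $N(b-1)/n\le\epsilon$. Otherwise, under $Q$, the entry is independent of the prediction. The recorded loss, averaged over rows, thus has expectation at least $H-\epsilon$ under $Q$. By the claim it is at least $H-2\epsilon$ under $P$, where it equals the policy's mean loss. ∎

## Appendix D. Proof of Theorem 2

### 1. Two tools

**Label Cover** [22]–[24]. An instance is a biregular bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$ with maps $p_e:\Sigma\to\Sigma'$. Labels $x_u\in\Sigma$ and $y_v\in\Sigma'$ satisfy $e=(u,v)$ if $p_e(x_u)=y_v$. For every $\delta>0$ there are fixed $\Sigma,\Sigma'$ for which it is NP-hard to distinguish two cases:

- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most a fraction $\delta$ of the edges.

**Sharing** [18]. For every integer $g\ge1$ there is $\theta>0$ with the following property. For all large multiples $k$ of $g$, one can construct in polynomial time a binary $k\times k'$ matrix $A$, with $k'=(1+1/g)k$, such that every nontrivial row combination has weight above $\theta k'$. This follows from Justesen's explicit codes of any rate below one and positive relative distance [21]. Direct sums of boundedly many such codes, zero padding, and passage to a subcode give every large length.

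To *share* $\sigma\in\{0,1\}^k$, draw $z$ uniformly subject to $Az=\sigma$. Then:

- $z$ determines $\sigma$.
- Any set of at most $\theta k'$ bits of $z$ is uniform, whatever $\sigma$ is. This is because those coordinate vectors and the rows of $A$ are linearly independent.
- If $\sigma$ is uniform, so is $z$.

### 2. Constants

We first prove (a) and (b). Apply Lemma 3 with $\epsilon=\varepsilon/16$. Choose integers $B,c,g$ such that $2^B\le q^c$ and

$$\beta:=\frac{B\ln2}{c\,(1+1/g)^3}>\frac{\ln K}{rF}. \tag{3}$$

This is possible because the right side is below $\ln q$. Put $\lambda=Nc/(r\theta)$, and take a Label Cover instance with $\delta<\theta^4/(4\lambda)$. None of these constants depends on the instance.

### 3. Encoding a secret

Let $k_0$ be a sufficiently large constant multiple of $g^3|\mathcal E|B$ times the numerator of $r$. Encode a $k_0$-bit secret in three layers, with fresh randomness for every sharing.

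1. Share the secret. Cut the result into equal pieces $\sigma_v$, one for each $v\in\mathcal V$.
2. For each $v$ and $y\in\Sigma'$, share $\sigma_v$. Cut the result into equal pieces $\sigma_{e,y}$, one for each edge $e$ at $v$.
3. For each $u\in\mathcal U$ and $x\in\Sigma$, share the concatenation of the pieces $\sigma_{e,p_e(x)}$ over the edges at $u$. Call the result *word* $(u,x)$.

Write each word over $\mathcal X$, using $c$ symbols for every $B$ bits. A word then has $d$ symbols, and $\ell$ below is an integer:

$$d=\frac{c(1+1/g)^3k_0}{B|\mathcal U|},\qquad \ell=\frac{|\mathcal U|d}{r},\qquad k_0\ln2=r\ell\beta.$$

### 4. The sources

Tile the time axis with independent frames from Lemma 3, shifted by a uniform phase modulo $F$. The *target sources* are equally many replicas of each of the $n$ targets, with $\mathcal Y$ embedded in $\mathcal X$.

For every $s\in\mathbb Z$, form a secret containing the position of slot $s+\ell$ in its frame and the keys of all frames that meet $[s+\ell,s+2\ell)$. This takes at most $\ln F+(\ell/F+2)\ln K$ nats. By (3), it fits in $k_0$ bits when $k_0$ is large. Encode each secret with independent randomness, and call the result *copy* $s$.

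Number $\mathcal U$ from $0$. For each $(u,x)$ and $1\le i\le d$, create two identical *share sources*, one in bank 0 and one in bank 1. For every $s$, they display symbol $i$ of word $(u,x)$ of copy $s$ in slot

$$s+\lceil(ud+i)/r\rceil-1\in[s,s+\ell). \tag{4}$$

Their targets are constant. Use enough replicas that share sources form a fraction at most $\epsilon$ of all sources and $2\ell+2F\le\epsilon M$. Set $T=M$.

The process is stationary, and its sampling circuit can be built in polynomial time. For $\tau=2\ell+F$, the arrays $X_{<s-\tau}$ and $X_{\ge s}$ involve disjoint frames and disjoint copies. They are independent given the phase, so their mutual information is at most $\ln F\le\tau$. Thus the memory is at most $\epsilon M$. In case (b), $\kappa\le1/T+1/b\le2\epsilon$.

### 5. A good schedule in the YES case

Take a labeling that satisfies every edge. For $s=0,\ell,2\ell,\dots$, read all words $(u,x_u)$ of copy $s$ at the times (4), using bank $(s/\ell)\bmod2$. This policy is signal-agnostic. Its $j$-th packet is sent in slot $\lceil j/r\rceil-1$, so it has rate $r$.

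These words determine every $\sigma_{e,y_v}$, hence every $\sigma_v$, hence the secret. Because the banks alternate, the latest-packet receiver holds the words throughout $[s+\ell,s+2\ell)$. It therefore knows the phase and the current key from slot $\ell$ onward.

Apply Lemma 3(i). Charge loss at most one to the share sources, the first $\ell$ slots, and two incomplete frames. This gives

$$V^{\rm AoI}_{\rm opt}(r)\le D+3\epsilon. \tag{5}$$

### 6. What other schedules reveal

Say that reading a symbol *exposes* the $B$ bits of its group. For a set of reads of one copy, use the following terms.

- A word is *open* if more than a fraction $\theta$ of its bits are exposed.
- A pair $(v,y)$ is *open* if more than a fraction $\theta$ of the edges $e=(u,v)$ at $v$ have an open word $(u,x)$ with $p_e(x)=y$.
- The copy is *broken* if more than $\theta|\mathcal V|$ vertices $v$ belong to an open pair.

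**Lemma 4.** *In the NO case, no $N$-channel schedule breaks a copy.*

*Proof.* At most $N\ell$ symbols of a copy are read, and opening a word takes more than $\theta d/c$ symbols. So at most $\lambda|\mathcal U|$ words are open. The vertices $u$ with more than $2\lambda/\theta^2$ open words form a fraction at most $\theta^2/2$. By regularity, they meet at most that fraction of the edges.

Suppose that the copy is broken. Give each $v$ that belongs to an open pair the label of one such pair. Give each $u$ the label of a uniformly random open word, if it has one. Label the remaining vertices arbitrarily.

More than a fraction $\theta^2$ of the edges have an open word consistent with the label of their right endpoint. At least a fraction $\theta^2/2$ of all edges are therefore each satisfied with probability at least $\theta^2/(2\lambda)$. The expected satisfied fraction is at least $\theta^4/(4\lambda)>\delta$, a contradiction. ∎

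**Lemma 5.** *For a fixed set of reads that does not break a copy, the law of the exposed bits does not depend on the secret.*

*Proof.* The exposed bits of a word that is not open are uniform and independent of the secret and all other sharings. We may discard them. The open words are randomized functions of the pieces $\sigma_{e,y}$ that they encode.

If $(v,y)$ is not open, these pieces form at most a fraction $\theta$ of its second-layer sharing. They too are uniform, independently of the first layer and the other second-layer sharings. The remaining pieces are randomized functions of at most $\theta|\mathcal V|$ pieces $\sigma_v$. Those are jointly uniform for every secret. ∎

Define the *null law* by keeping the target sources and replacing every secret by zero. Given the target process, the probability of a transcript is the probability of its values at the read positions, multiplied by factors that depend only on the policy and the transcript. The copies are independent given their secrets. By Lemma 5, the joint laws of targets and transcript therefore agree under the real and null laws on the event that no copy is broken. In particular, a break has the same probability $p$ under both.

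Under the null law, fix the phase and a frame. Condition on all other frames, all share sources, and the policy's randomness. These are independent of the fixed frame, so Lemma 3(ii) applies to it.

After discarding share sources and incomplete frames, any predictors have null mean loss at least $H-4\epsilon$. Apply this to the Bayes predictors of the real law. Since the loss lies in $[0,1]$,

$$V(\pi)\ge H-4\epsilon-p. \tag{6}$$

### 7. Conclusion

In the YES case, (5) and (6) give

$$V(\pi)-V^{\rm AoI}_{\rm opt}(r)\ge\Psi(\rho)-8\epsilon-p=\Psi(\rho)-\frac\varepsilon2-p. \tag{7}$$

A scheduler with gap $\Psi(\rho)-\varepsilon$ must therefore break a copy with probability at least $\varepsilon/2$.

Simulate the sources and the scheduler, and accept if a copy is broken. This takes polynomial time, with rational probabilities sampled to total error below $\varepsilon/4$. It accepts YES instances with probability at least $\varepsilon/4$. By Lemma 4, it never accepts NO instances. Hence NP = RP, which proves (a) and (b).

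For (c), take $n=F=1$. Draw the target from a rational law with $H_L(Y)-H_L(Y|Y)\ge\Psi_{\max}-\epsilon$, and let the key be the target itself. With $H=H_L(Y)$ and $D=H_L(Y|Y)$, properties (i) and (ii) of Lemma 3 hold for every $N$, because packets arrive one slot late.

Use $B=c=g=1$ and $\lambda=C/\theta$, and let $k_0$ be a large constant multiple of $|\mathcal E|$, so that the secret fits. Then set $r=|\mathcal U|d$, which gives $\ell=1$, and set $N=Cr$ and $T=M=N/\alpha$. There are $2|\Sigma|r$ share sources, a fraction at most $\epsilon$ when $\alpha\le\epsilon/(2|\Sigma|)$. The rest of the proof is unchanged. ∎

## Appendix E. Proof of Theorem 4

Keep Lemma 3 and the constants $\epsilon,B,c,g,\theta,\lambda$ of Appendix D. Take a label set with $|\Sigma|\ge2\lambda/\theta$. The family is indexed by a hidden vector $x^*\in\Sigma^{\mathcal U}$.

Encode each secret in two layers. First share it and cut the result into $|\mathcal U|$ equal pieces. Then share piece $u$ to obtain word $(u,x_u^*)$. Fill all other words with independent uniform bits.

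Choose the word length $d$ to be a large constant that meets the divisibility requirements, and let $\ell=|\mathcal U|d/r$. The secret length satisfies $k_0\ln2\ge r\ell\beta$, so the secrets fit when $|\mathcal U|$ is large. Build the sources as in Appendix D.4.

Both $\ell$ and the number of share sources are $O(|\mathcal U|)$. We can therefore take $|\mathcal U|=\lfloor c_1M\rfloor$ for a small constant $c_1>0$. Fewer than $n$ sources are left over after replication; make them constant and count them with the share sources. The bounds on memory and variation, and inequality (5), hold as before for all $T\ge M$.

Call a copy broken if more than $\theta|\mathcal U|$ of the words $(u,x_u^*)$ are open. Consider a fixed set of reads that does not break it. The pieces encoded in its open true words are jointly uniform and independent of the secret, so those words are uniform. All other exposed bits are also uniform and independent.

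Take the null law in which all words are uniform. This law does not depend on $x^*$. As in Appendix D.6, the real and null experiments agree until a copy is broken.

Until then, the conditional laws of the targets given the packets also agree. The Bayes predictions shown to the scheduler are thus the null predictions, which do not depend on $x^*$. Hence (7) holds, where $p$ is the probability of a break in the null experiment.

Now draw $x^*$ uniformly. In the null experiment, the reads are independent of $x^*$, and each copy has at most $\lambda|\mathcal U|$ open words. Given the reads, the number of open true words is a sum of $|\mathcal U|$ independent indicators with mean at most $\lambda|\mathcal U|/|\Sigma|\le\theta|\mathcal U|/2$. At most $T+\ell$ copies appear during the horizon. Hoeffding's inequality and a union bound give

$$\mathbb E_{x^*}\,p\le(T+\ell)\,e^{-\theta^2|\mathcal U|/2}.$$

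For $c_0=c_1\theta^2/4$, $T\le e^{c_0M}$, and large $M$, this is at most $\varepsilon/2$. Some $x^*$ therefore has $p\le\varepsilon/2$, and (7) completes the proof. ∎
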